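# A SHORT PROOF OF THE LEARNING GUARANTEE FOR SELF-CONCORDANT LIKE MULTI-INDEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Bogunovic, Cevher, Haupt and Scarlett on learning a self-concordant like function $f(\mathbf x)=g(A\mathbf x)$ from point evaluations. The sampling scheme, estimator, sample sizes and success probability are unchanged, and two hypotheses are removed. The low-rank recovery theory imported by the original proof is replaced by a bound on one four-linear form and an inequality between singular values. Only textbook inequalities are used without proof. We also show that the noisy sampling complexity stated informally after the original theorem cannot hold.

***Index Terms***— Multi-index functions, function learning, Dantzig selector, singular value inequalities

## 1. INTRODUCTION

A smooth function of $d$ variables can require exponentially many samples to approximate uniformly. If the function depends on only $k\ll d$ unknown linear forms, its gradients lie in a $k$-dimensional subspace. One can then estimate this subspace by finite differences and interpolate on it.

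Fornasier *et al.* [2] developed this approach for compressible linear forms. Tyagi and Cevher [3] removed compressibility by using the matrix Dantzig selector of Candès and Plan [4]. Bogunovic *et al.* [1, Theorem 3.1] showed that central differences permit a larger step size when the function is self-concordant like. Later, Fornasier *et al.* [5] analyzed coordinate differences, which avoid matrix recovery but give a different estimator. We know of no other proof of the theorem for the estimator of [1].

Most of the work behind that theorem lies in [3] and [4]. We give a complete proof with three simplifications.

1. We bound one four-linear form on a product of balls. This replaces the covering of low-rank matrices, the isometry property at rank $4k$, and the passage from norms to inner products.
2. We control only the top $k$ singular values of the recovery error, using von Neumann's trace inequality. This replaces the recovery theorem of [4], with its splitting of the error along the singular spaces of the target and then into blocks.
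3. We work with one projection in operator norm. This replaces the rank-$k$ truncation bound, Wedin's perturbation theorem, and the estimate of $\|A\hat A^T\|_F$.

Earlier ideas are credited where they are used.

### 1.1. Problem Setup and Assumptions

We use the normalized model of [1, eq. (4)]. Fix $\bar\epsilon\in(0,1)$. On the ball of radius $1+\bar\epsilon$ in $\mathbb R^d$, let
$$f(\mathbf x)=g(A\mathbf x),\qquad A\in\mathbb R^{k\times d},\quad AA^T=I.$$
The assumptions are those of [1]:

1. The partial derivatives of $g$ of order at most two are bounded by $C_2$ on the ball of radius $1+\bar\epsilon$ in $\mathbb R^k$. Hence $\|\nabla g\|\le\sqrt kC_2$ and $\|\nabla^2g\|\le kC_2$.
2. For $\xi$ uniform on $\mathbb S^{d-1}$, the $k$-th singular value of $\mathbb E[\nabla f(\xi)\nabla f(\xi)^T]$ is at least $\alpha>0$. Equivalently, $\mathbb E[\nabla g(A\xi)\nabla g(A\xi)^T]\succeq\alpha I$.
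3. The function $f$ is *self-concordant like* with parameter $M$: it is $C^3$, and $|D^3f(\mathbf x)[\mathbf u,\mathbf v,\mathbf v]|\le M\|\mathbf u\|\,D^2f(\mathbf x)[\mathbf v,\mathbf v]$ for all $\mathbf x,\mathbf u,\mathbf v$.

Here $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $B$, we write $\|B\|_F$ and $\|B\|_*$ for the Frobenius and nuclear norms, and $\langle B,C\rangle=\operatorname{Tr}(B^TC)$. The singular values $\sigma_i(B)$ are listed in decreasing order and padded with zeros. The sum of the first $k$ terms of a singular value decomposition (SVD) is denoted $B^{(k)}$.

The proof of the theorem uses the following facts.

- **Bernstein's inequality** [6]. If $Y_1,\dots,Y_m$ are i.i.d. and $\mathbb E|Y_1|^r\le r!\,c^r/2$ for all integers $r\ge2$, then their average deviates from $\mathbb EY_1$ by more than $t$ with probability at most $2\exp(-mt^2/(2c^2+2ct))$.
- **Volume bound** [7]. The unit ball of an $N$-dimensional normed space contains an $\eta$-net with at most $(1+2/\eta)^N$ points.
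- **Mirsky's inequality** [8]. We have $\sum_i|\sigma_i(B)-\sigma_i(C)|\le\|B-C\|_*$ and $\max_i|\sigma_i(B)-\sigma_i(C)|\le\|B-C\|$.
- **Von Neumann's inequality** [8]. We have $|\langle B,C\rangle|\le\sum_i\sigma_i(B)\sigma_i(C)$.
- **Golden–Thompson inequality** [8]. For symmetric $B$ and $C$, we have $\operatorname{Tr}e^{B+C}\le\operatorname{Tr}(e^Be^C)$.

## 2. SAMPLING SCHEME

This section recalls the measurements of [1] and bounds their error. We write $n$ and $m$ for the integers called $m_\chi$ and $m_\Phi$ there.

### 2.1. Sampling Points

Draw centers $\xi_1,\dots,\xi_n$ independently and uniformly from $\mathbb S^{d-1}$. Draw matrices $\Phi_1,\dots,\Phi_m\in\mathbb R^{d\times n}$ with independent entries uniform on $\{\pm1/\sqrt m\}$, and let $\phi_{i,j}$ be column $j$ of $\Phi_i$. The function is evaluated at the $2mn$ points $\xi_j\pm\epsilon\phi_{i,j}$. As in [1], these points are understood to lie in its domain.

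### 2.2. Formulation of a Low-Rank Recovery Problem

Let $G\in\mathbb R^{k\times n}$ have columns $\nabla g(A\xi_j)$. Then $X=A^TG$ has columns $\nabla f(\xi_j)$ and rank at most $k$. Define $\mathcal F(B)_i=\langle\Phi_i,B\rangle$ and
$$y_i=\sum_{j=1}^n\frac{f(\xi_j+\epsilon\phi_{i,j})-f(\xi_j-\epsilon\phi_{i,j})}{2\epsilon},\qquad \mathbf e=\mathbf y-\mathcal F(X).$$
Throughout, fix $\kappa\in(0,\sqrt2-1)$. The tuning parameter of [1] is
$$\lambda^*=\frac{M\epsilon^2k^2C_2d^{3/2}n}{6m}\sqrt{1+\kappa}.\tag{1}$$

**Proposition 2.1** *We have $\sqrt{1+\kappa}\,\|\mathbf e\|\le\lambda^*$.*

*Proof.* Each direction $\phi$ has norm $\sqrt{d/m}$, so Assumptions 1 and 3 give $|D^3f[\phi,\phi,\phi]|\le MkC_2(d/m)^{3/2}$. By Taylor's theorem, each summand of $y_i$ differs from $\langle\nabla f(\xi_j),\phi_{i,j}\rangle$ by at most $\epsilon^2/6$ times this bound. Thus
$$\|\mathbf e\|\le\sqrt m\,n\,\frac{\epsilon^2}{6}MkC_2(d/m)^{3/2}\le\frac{\lambda^*}{\sqrt{1+\kappa}}.\qquad\square$$

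## 3. NOISELESS OBSERVATIONS

The estimator of [1] first computes, with $\lambda=\lambda^*$,
$$\hat X\in\arg\min\big\{\|B\|_*:\ \|\mathcal F^*(\mathbf y-\mathcal F(B))\|\le\lambda\big\}.\tag{2}$$
The rows of $\hat A\in\mathbb R^{k\times d}$ are then taken to be $k$ leading left singular vectors of $\hat X$. Ties in either step may be broken arbitrarily. We bound in turn the errors in the matrix, the subspace and the function.

### 3.1. Stable Low Rank Recovery

The number of directions in [1, eq. (19)] satisfies
$$m\ge\frac{\log(2/p_2)+4k(d+n+1)u(\kappa)}{q(\kappa)},\tag{3}$$
where $q(\kappa)=(\kappa^2-\kappa^3/9)/144$ and $u(\kappa)=\log(36\sqrt2/\kappa)$ are defined in [3].

Let $\Delta=\mathcal F^*\mathcal F-\mathrm{Id}$, a self-adjoint operator. We need just one property of the directions, a bilinear form of restricted isometry. We obtain it by the net argument commonly used for norms of random tensors (e.g., [9]).

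**Lemma 3.1** *If (3) holds, then with probability at least $1-p_2$,*
$$|\langle\Delta(W),Z\rangle|\le\frac\kappa3\|W\|_F\|Z\|_F\quad\text{for all }W,Z\text{ of rank at most }k.\tag{4}$$

*Proof.* First fix $W,Z$ of Frobenius norm at most one. The quantity $\langle\mathcal F(W),\mathcal F(Z)\rangle$ is the average of the i.i.d. variables
$$Y_i=\langle\sqrt m\,\Phi_i,W\rangle\,\langle\sqrt m\,\Phi_i,Z\rangle,$$
which have mean $\langle W,Z\rangle$. Each factor is a weighted sum of random signs. Expanding its powers shows that its even moments are at most those of a standard Gaussian. By Cauchy–Schwarz, $\mathbb E|Y_i|^r\le(2r-1)!!\le2^{r-1}r!$. Bernstein's inequality with $c=2$ gives
$$\mathbb P\big(|\langle\Delta(W),Z\rangle|>\kappa/4\big)\le2e^{-m\kappa^2/(16(8+\kappa))}\le2e^{-mq(\kappa)}.$$

By the SVD, the matrices of rank at most $k$ and Frobenius norm at most one are exactly the products $UV^T$ with $U\in\mathbb R^{d\times k}$, $V\in\mathbb R^{n\times k}$, $\|U\|\le1$ and $\|V\|_F\le1$. We must therefore bound the maximum $\theta$ of the four-linear form
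$$(U,V,U',V')\mapsto\langle\Delta(UV^T),U'V'^T\rangle$$
on a product of four unit balls.

Take a $1/16$-net of each ball. There are at most $33^{2k(d+n)}\le e^{4k(d+n+1)u(\kappa)}$ quadruples of net points. By (3) and a union bound, the form is at most $\kappa/4$ on all of them with probability at least $1-p_2$. Now move the four arguments of a maximizer to the nets, one at a time. Each move changes the value by at most $\theta/16$. Hence $\theta\le\kappa/4+\theta/4$, that is, $\theta\le\kappa/3$. $\square$

The next lemma is deterministic. Comparing singular values as in (5) is an idea of Oymak *et al.* [10]. Cai and Zhang [11] showed that conditions at rank $k$ such as (4) suffice for recovery. Here we use the trace inequality to avoid decomposing the tail of the error.

**Lemma 3.2** *If (4) holds and $\sqrt{1+\kappa}\,\|\mathbf e\|\le\lambda$, then $\|\hat X-X\|\le2\sqrt{2k}\,\lambda$.*

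*Proof.* For a rank-one matrix $R$ of unit norm, (4) gives $\|\mathcal F(R)\|^2\le1+\kappa$, so $\langle\mathcal F^*(\mathbf e),R\rangle=\langle\mathbf e,\mathcal F(R)\rangle\le\lambda$. Thus $X$ is feasible in (2), and $H=\hat X-X$ satisfies
$$\|\mathcal F^*\mathcal F(H)\|\le2\lambda,\qquad\|X+H\|_*\le\|X\|_*.$$
Put $h_i=\sigma_i(H)$. Mirsky's inequality for $X$ and $-H$ gives $\|X\|_*\ge\sum_{i\le k}(\sigma_i(X)-h_i)+\sum_{i>k}h_i$. Therefore
$$\sum_{i>k}h_i\le\sum_{i\le k}h_i.\tag{5}$$

Let $W=H^{(k)}$ and $z_i=\sigma_i(\Delta(W))$. Taking $Z=\Delta(W)^{(k)}$ in (4) shows that $(\sum_{i\le k}z_i^2)^{1/2}\le\frac\kappa3\|W\|_F$. Von Neumann's inequality, (5) and Cauchy–Schwarz now give
$$|\langle\Delta(W),H\rangle|\le\sum_{i\le k}z_ih_i+z_k\sum_{i>k}h_i\le2\sum_{i\le k}z_ih_i\le\frac{2\kappa}3\|W\|_F^2.$$
Since $\|W\|_*\le\sqrt k\|W\|_F$, it follows that
$$\|W\|_F^2=\langle W,H\rangle=\langle W,\mathcal F^*\mathcal F(H)\rangle-\langle\Delta(W),H\rangle\le2\sqrt k\,\lambda\|W\|_F+\frac{2\kappa}3\|W\|_F^2.$$
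As $1-2\kappa/3>0.72>1/\sqrt2$, we conclude that $\|H\|\le\|W\|_F\le2\sqrt{2k}\,\lambda$. $\square$

### 3.2. Subspace Approximation

Fix $\rho\in(0,1)$ and put $s=\sqrt{(1-\rho)n\alpha}$. The number of centers in [1, eq. (20)] satisfies
$$n\ge\frac{2kC_2^2}{\alpha\rho^2}\log(k/p_1).\tag{6}$$
The next lemma is the case of the matrix Chernoff bound used in [1, 2, 3]. We include the argument of Ahlswede and Winter [12] for completeness.

**Lemma 3.3** *If (6) holds, then $GG^T\succeq s^2I$ with probability at least $1-p_1$.*

*Proof.* Let $B_j=\nabla g(A\xi_j)\nabla g(A\xi_j)^T/(kC_2^2)$ and $\mu=\alpha/(kC_2^2)$, so that $0\preceq B_j\preceq I$ and $\mathbb EB_j\succeq\mu I$. Put $b=\rho-\rho^2/2$. Since $e^{-\rho t}\le1-bt$ on $[0,1]$, we have $\mathbb Ee^{-\rho B_j}\preceq e^{-b\mu}I$.

Removing one summand at a time by Golden–Thompson and independence gives $\mathbb E\operatorname{Tr}e^{-\rho\sum_jB_j}\le ke^{-bn\mu}$. If the conclusion fails, this trace exceeds $e^{-\rho(1-\rho)n\mu}$. By Markov's inequality, that has probability at most $ke^{-\rho^2n\mu/2}\le p_1$. $\square$

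Let $Q=I-\hat A^T\hat A$. Because $X$ has rank at most $k$, the subspace error can be bounded directly. The following is the operator norm case of a bound of Luo *et al.* [13, Theorem 5].

**Lemma 3.4** *If $GG^T\succeq s^2I$, then $\|AQ\|\le2\|\hat X-X\|/s$.*

*Proof.* We have $\|Q\hat X\|=\sigma_{k+1}(\hat X)\le\|\hat X-X\|$, since $\sigma_{k+1}(X)=0$. Hence
$$s\|AQ\|\le\|G^TAQ\|=\|QX\|\le\|Q\hat X\|+\|\hat X-X\|\le2\|\hat X-X\|.\qquad\square$$

### 3.3. Function Approximation

Following [1], set $\tilde g(\mathbf w)=f(\hat A^T\mathbf w)$ and $\tilde f(\mathbf x)=\tilde g(\hat A\mathbf x)$. The final estimate is $\hat f(\mathbf x)=\hat g(\hat A\mathbf x)$, where $\hat g$ is a sufficiently accurate interpolant of $\tilde g$. Since $\tilde g$ is $\sqrt kC_2$-Lipschitz on a ball in $\mathbb R^k$, any prescribed interpolation accuracy costs a number of samples independent of $d$.

The step size in [1, eq. (18)] satisfies
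$$\epsilon\le\left(\frac{3\delta m}{MC_2(2C_2\sqrt{2k}+\delta)}\right)^{1/2}\left(\frac{(1-\rho)\alpha}{(1+\kappa)C_0k^5d^3n}\right)^{1/4},\tag{7}$$
which is no restriction when $M=0$. There, $C_0$ is the unspecified constant in the bound $\|\hat X-X\|_F^2\le C_0k\lambda^2$ of [4], and it depends only on the isometry constant.

We allow every $C_0\ge4$, which covers all possible values of that constant. To see this, consider an operator with $\mathcal F^*\mathcal F=c\,\mathrm{Id}$ for $0<c\le1$, whose isometry constant is $1-c$. Let $X$ have $k$ singular values equal to $2\lambda/c$, and let $\mathbf y=\mathcal F(X)/2$. Both $X$ and $0$ are feasible in (2), so $\hat X=0$ and the squared error is at least $4k\lambda^2$.

**Theorem 3.1** *Fix $\delta>0$, $\rho\in(0,1)$, $\kappa\in(0,\sqrt2-1)$, $p_1,p_2>0$ and $C_0\ge4$. If (3), (6) and (7) hold, then with probability at least $1-p_1-p_2$,*
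$$\|f-\tilde f\|_{L_\infty}\le\delta':=\frac{2C_2\sqrt{2k}}{2C_2\sqrt{2k}+\delta}\,\delta<\delta.$$
*On the same event, $\|f-\hat f\|_{L_\infty}\le\delta$ for any $\hat g$ that is uniformly within $\delta-\delta'$ of $\tilde g$.*

*Proof.* With the stated probability, the conclusions of Lemmas 3.1 and 3.3 both hold. Proposition 2.1 and Lemmas 3.2 and 3.4 then give $\|AQ\|\le4\sqrt{2k}\,\lambda^*/s$. Every $\mathbf x$ in the domain has norm at most two, so
$$|f(\mathbf x)-\tilde f(\mathbf x)|=|g(A\mathbf x)-g(A\hat A^T\hat A\mathbf x)|\le2\sqrt kC_2\|AQ\|\le2C_2\sqrt{2k}\cdot\frac{4\sqrt k\,\lambda^*}{s}.$$
Squaring (7) and substituting into (1) gives
$$\frac{2\sqrt{C_0k}\,\lambda^*}{s}\le\frac{\delta}{2C_2\sqrt{2k}+\delta}.$$
Since $C_0\ge4$, the first claim follows. The second is the triangle inequality. $\square$

This proves [1, Theorem 3.1]. That theorem also assumes $m<nd$ and a second bound on $\epsilon$ [1, eq. (13)], and neither is needed. For fixed $k$ and fixed constants, the scalings remain $n=\mathcal O(1/\alpha)$, $m=\mathcal O(d+n)$ and $1/\epsilon=\mathcal O(d^{1/4}\alpha^{-1/2})$.

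## 4. NOISY OBSERVATIONS

This section is not used in the proof above. For samples with independent $\mathcal N(0,\sigma^2)$ noise, [1, Section 4] argues informally that $\mathcal O(1/\epsilon)$ repetitions of each sample suffice. This would give a total of
$$\mathcal O\big(d^{1/4}\alpha^{-1/2}nm\big)\tag{8}$$
samples, with $\mathcal O(d^{3/4})$ repetitions when $\alpha=\Theta(1/d)$. However, averaging $N$ repetitions reduces the standard deviation only by a factor of $\sqrt N$. We show that no other analysis of the scheme can give (8).

For a unit vector $\mathbf a$ and $\ell\in\{1,2\}$, let $f_{\mathbf a}(\mathbf x)=\langle\mathbf a,\mathbf x\rangle^\ell$. The assumptions hold with $k=1$, $C_2=4$ and any $M\ge0$. We have $\alpha=1$ for $\ell=1$, and $\alpha=4/d$ for $\ell=2$. The following is a standard Fano-type bound. For the quadratic case, compare Lattimore and Hao [14, Theorem 4].

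**Proposition 4.1** *Let a unit vector $\hat{\mathbf a}$ be computed from $T$ noisy samples whose locations are chosen in advance, possibly at random. Suppose that for every $\mathbf a$, with probability at least $1/2$, some function of $\langle\hat{\mathbf a},\mathbf x\rangle$ is uniformly within $1/4$ of $f_{\mathbf a}$. Then $T\ge\sigma^2d^\ell(d-9)/192$.*

*Proof.* Such an approximation is constant on $\hat{\mathbf a}^\perp$. On the unit ball of this subspace, $f_{\mathbf a}$ takes the values $0$ and $(1-\langle\mathbf a,\hat{\mathbf a}\rangle^2)^{\ell/2}$. Success therefore implies the event $E=\{\langle\mathbf a,\hat{\mathbf a}\rangle^2\ge1/2\}$.

Draw $\mathbf a$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $P$ be the law of the whole experiment, and let $P_0$ be its law when the observations are pure noise. Then $P(E)\ge1/2$. Under $P_0$, the vectors $\mathbf a$ and $\hat{\mathbf a}$ are independent, so Hoeffding's inequality [6] gives $P_0(E)\le2e^{-d/4}$. The data processing inequality for relative entropy yields
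$$\mathrm{KL}(P\|P_0)\ge P(E)\log\frac1{P_0(E)}-\log2\ge\frac{d-9}8.$$
On the other hand, the locations $\mathbf x_t$ are independent of $\mathbf a$ and have norm at most two. The moment comparison used in Lemma 3.1 gives
$$\mathrm{KL}(P\|P_0)=\sum_{t=1}^T\frac{\mathbb E\langle\mathbf a,\mathbf x_t\rangle^{2\ell}}{2\sigma^2}\le\frac{24T}{\sigma^2d^\ell}.$$
Combining the two bounds proves the claim. $\square$

The scheme of [1] fixes in advance all the locations used to compute $\hat A$. At constant noise level, it therefore needs $\Omega(d^2)$ and $\Omega(d^3)$ samples in these two examples, whereas (8) would give $\mathcal O(d^{5/4})$ and $\mathcal O(d^{11/4})$.

## 5. CONCLUSIONS

We have proved the approximation theorem of [1] for its original estimator, with fewer hypotheses and with the explicit constant $C_0=4$. Only the operator norm of the recovery error matters, and a direct estimate of its top $k$ singular values controls that norm. The larger step size obtained in [1] is thus confirmed, although it does not yield the noisy sampling complexity stated there.
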